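# Learning from $M$-Tuple Dominant Positive Data Without Unlabeled Data or the Class Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from $M$-tuple dominant positive and unlabeled data (MDPU), a binary classifier is trained from $n$ tuples, each with at least as many positive as negative instances, and from $n_U$ unlabeled instances. The known estimation error bound has order $n^{-1/2}+n_U^{-1/2}$ and requires the class prior. We show that for $M\ge4$ the tuples alone give the rate $n^{-1/2}$ with an unknown prior, provided the hypothesis class can tell the two classes apart. For $M\le3$ this is impossible. More generally, for each fixed $M$ we determine up to constant factors which pairs $(n,n_U)$ suffice, both when the prior is known and when it is not. The conditions are sharp in accuracy, confidence, model complexity and class separation simultaneously. They depend on the parity of $M$, because for odd $M\ge5$ a third moment of the labels vanishes at one critical prior.

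## I. Introduction

Weakly supervised learning replaces instance labels by cheaper information. Examples are positive-unlabeled learning [1], learning from two unlabeled samples [2], and learning from label proportions [3]. Exact proportions are often unavailable, so Qin, Li, Hua and Yang [4] introduced MDPU learning, in which one knows only that the positives in each tuple are not outnumbered.

Their method pools the instances of all tuples and compares the pool with an unlabeled sample. This gives an unbiased risk estimator and an estimation error bound [4, Theorem 2]. Huang et al. [5] obtain bounds of the same form for general label constraints. Zhang et al. [6] do so for exact counts, and also bound the bias caused by a wrong prior. These bounds need the class prior, and they tend to zero only if $n_U\to\infty$.

Pooling discards the dependence between the members of a tuple. We show that this dependence can replace both the unlabeled sample and the prior. Our contributions are as follows.

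- We construct a risk estimator that does not use the prior, and bound its estimation error for every $n_U\ge0$ (Theorem 1).
- Under the hypotheses of [4], we improve the bound given there (Theorem 2). A corrected version of our estimator also meets that bound up to an absolute constant, for all $M$ and all priors (Theorem 4).
- We prove that each of our sample size conditions is necessary for any learner (Theorem 3).

Table I shows the outcome for a fixed separation between the classes.

**Table I.** Order of the number of unlabeled instances needed for error $\varepsilon$. Here $d$ is the model complexity, $\delta$ the failure probability and $L=\log(1/\delta)$. Every entry uses order $(d+L)/\varepsilon^2$ tuples. The last two columns are optimal.

| Tuple size | [4], known prior | Known prior | Unknown prior |
|---|---|---|---|
| $M=2$ | $(d+L)/\varepsilon^2$ | $L$ | $L/\varepsilon^2$ |
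| $M=3$ | $(d+L)/\varepsilon^2$ | $0$ | $L/\varepsilon^2$ |
| $M\ge4$ | $(d+L)/\varepsilon^2$ | $0$ | $0$ |

Several of the ideas come from work on latent variable models. Grouped observations identify nonparametric mixtures [7], and conditionally independent features identify the priors of two unlabeled samples [8]. Abraham, Gassiat and Naulet [9] study two-state hidden Markov models by first finding a separating function and then fitting its moments, and our estimator follows that plan. Lower bounds by moment matching are also well established; see [10] and the weak-signal theory in [11]. The main new ingredient is Lemma 2, which determines what the moments of a dominant positive tuple reveal about the prior.

Section II reviews the setting. Section III gives the estimator and the upper and lower bounds, and Section IV gives the corrected estimator. All proofs are in the appendix.

## II. Preliminaries

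### A. Ordinary Binary Classification

Let $\pi=p(y=+1)$, and let $p_+,p_-$ be the class-conditional distributions. We write $pf$ for the mean of $f$ under $p$. For a loss $\ell$ and a classifier $g$ in a class $\mathcal G$, put $\ell_g^\pm(x)=\ell(g(x),\pm1)$. The risk is
$$R(g)=\pi\,p_+\ell_g^++(1-\pi)\,p_-\ell_g^-,$$
and $g^*$ minimizes it over $\mathcal G$. As usual, suprema are assumed measurable and optima attained.

Let $\mathcal F_\pm=\{\ell_g^\pm:g\in\mathcal G\}$ and $\mathcal F=\mathcal F_+\cup\mathcal F_-$. We assume that these functions take values in $[0,1]$. We also assume that, for some $d\ge1$, every distribution and every $m$, the Rademacher complexities satisfy
$$\mathfrak R_m(\mathcal F_\pm)=\mathbb E\sup_{f\in\mathcal F_\pm}\frac1m\sum_{i=1}^m\epsilon_if(x_i)\le\sqrt{d/m},\tag{1}$$
where the $\epsilon_i$ are independent uniform signs. In [4] the loss is $L_\ell$-Lipschitz and bounded by $C_\ell$, and $\mathfrak R_m(\mathcal G)\le C_{\mathcal G}/\sqrt m$. After dividing the loss by $C_\ell$, this gives (1) with $d=\max\{1,(L_\ell C_{\mathcal G}/C_\ell)^2\}$.

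The *separation* of the problem is
$$\operatorname{sep}=\sup_{f\in\mathcal F}|p_+f-p_-f|.$$
It is positive whenever some classifier in $\mathcal G$ beats the best constant prediction. Indeed, with $p_U=\pi p_++(1-\pi)p_-$,
$$R(g)=p_U\big(\pi\ell_g^++(1-\pi)\ell_g^-\big)+\pi(1-\pi)(p_+-p_-)(\ell_g^+-\ell_g^-).$$
The first term is at least the best constant risk $R_0$, so $\operatorname{sep}\ge2(R_0-R(g^*))$.

### B. MDPU Learning

Fix $M\ge2$ and let $t=\lceil M/2\rceil$. Let $Y^1,\dots,Y^M$ be independent Bernoulli($\pi$) variables conditioned on $K=\sum_jY^j\ge t$. Given these, draw $x^1,\dots,x^M$ independently, with $x^j\sim p_+$ if $Y^j=1$ and $x^j\sim p_-$ otherwise. This is the tuple distribution of [4, Lemma 5]. The learner sees $n$ independent tuples and, independently, $n_U$ draws from $p_U$. Throughout,
$$0<\delta\le\tfrac1{10},\qquad L=\log(1/\delta),\qquad D=d+L,\qquad N=\min\{n,n_U\}.$$

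Let $a=\mathbb EY^1$ and $\Delta=a-\pi$. Let $\bar\mu$ and $\bar p_U$ be the empirical distributions of the pooled and the unlabeled instances. The estimator of [4] is
$$\hat R_{\rm MDPU}(g)=\frac{\pi(1-\pi)}{\Delta}\bar\mu(\ell_g^+-\ell_g^-)+\frac1\Delta\bar p_U\big(a(1-\pi)\ell_g^--(1-a)\pi\ell_g^+\big).$$
Theorem 2 of [4] bounds the estimation error of its minimizer by
$$\varepsilon_0=\frac{C_0\sqrt D}{\Delta}\left(\frac{\pi(1-\pi)}{\sqrt{Mn}}+\frac{a(1-\pi)+(1-a)\pi}{\sqrt{n_U}}\right),\tag{2}$$
where $C_0$ is an absolute constant. For fixed $M$ and $\pi$, this reaches $\varepsilon$ only when $N$ has order $D/\varepsilon^2$ or more.

From now on, $I\subset(0,1)$ is a compact interval known to contain $\pi$. The letters $c,C$ denote positive constants that depend only on $M$ and $I$.

## III. Learning from $M$-Tuple Dominant Positive Data

### A. Moments of the Data Generation Process

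Each member of a tuple has distribution $\mu=ap_++(1-a)p_-$. Define
$$m_k=\mathbb E\prod_{j=1}^k(Y^j-a),\qquad \tau=\frac{t-1}{M-1},\qquad A=a-\tau,$$
$$\sigma=\sqrt{\Delta A},\qquad \xi=\Delta/\sigma,\qquad \kappa_k=m_k/\sigma^k,$$
with $\kappa_k=0$ for $k>M$. These are known functions of $\pi$. Finally, let $s(f)=\sigma(p_+f-p_-f)$.

**Lemma 1.** *We have $\Delta,A>0$ and $\kappa_2=-1$. For bounded functions and $2\le k\le M$,*
$$\mu f-p_Uf=\xi s(f),\qquad \mathbb E\prod_{j=1}^k\big(f_j(x^j)-\mu f_j\big)=\kappa_k\prod_{j=1}^ks(f_j).\tag{3}$$
*Moreover,*
$$R(g)=\pi\mu\ell_g^++(1-\pi)\mu\ell_g^-+\frac{\pi(1-a)}\sigma s(\ell_g^+)-\frac{(1-\pi)a}\sigma s(\ell_g^-).\tag{4}$$

Covariances within a tuple therefore determine $s$ up to one global sign. To evaluate (4), it remains to find this sign and $\pi$.

**Lemma 2.** *The following hold on $0<\pi<1$, with derivatives taken in $\pi$.*

1. *For every $M\ge2$, $\xi'<0$.*
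2. *For $M=3$, $\kappa_3\equiv-2$. For $M\ge4$, $\kappa_3'>0$. For even $M\ge4$, also $\kappa_3>0$.*
3. *For odd $M\ge5$, $\kappa_3$ has exactly one zero $\pi_M$. The function $\Lambda=\kappa_4+\kappa_3^2$ satisfies $\Lambda'>0$, and $\kappa_5(\pi_M)>0$.*

For even $M\ge4$, three moments thus determine the sign and the prior. For odd $M\ge5$, two priors on opposite sides of $\pi_M$ can give the same first three moments, with opposite signs of $s$. The fourth moment separates them, and at $\pi_M$ the fifth fixes the sign. For example, $\pi_5=2/3$.

### B. Risk Estimator

Keep $N$ of the unlabeled instances. After discarding at most one observation of each kind, split both samples into equal halves. On either half, let $\hat\mu$ and $\hat p_U$ be the empirical distributions of the pooled and the unlabeled instances, and let $\hat{\mathbb E}$ average over the tuples. Put
$$\hat S_1(f)=\hat\mu f-\hat p_Uf,\qquad \hat S_k(f)=\hat{\mathbb E}\prod_{j=1}^k(f(x^j)-\hat\mu f)\quad(k\ge2),$$
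$$\hat\Gamma(f,f')=-\hat{\mathbb E}\big[(f(x^1)-\hat\mu f)(f'(x^2)-\hat\mu f')\big].$$
Terms containing $\hat S_1$ are dropped when $N=0$.

*Step 1.* On the first half, choose $f_0\in\mathcal F$ to maximize $\sqrt N|\hat S_1(f)|+\sqrt n|\hat S_2(f)|$.

*Step 2.* On the second half, choose $(\hat\pi,\hat z)\in I\times[-1,1]$ to minimize
$$\sqrt N\,|\xi(\hat\pi)\hat z-\hat S_1(f_0)|+\sqrt n\sum_{k=2}^{\min\{M,5\}}|\kappa_k(\hat\pi)\hat z^k-\hat S_k(f_0)|.\tag{5}$$
If the prior is known, fix $\hat\pi=\pi$.

*Step 3.* On the second half, set
$$\hat s(f)=\frac{N\hat S_1(f)/\xi(\hat\pi)+n\hat z\,\hat\Gamma(f,f_0)}{N+n\hat z^2+\sqrt{nD}}.\tag{6}$$
Define $\hat R(g)$ by substituting $\hat\pi,\hat\mu,\hat s$ in (4), with $a$ and $\sigma$ evaluated at $\hat\pi$. Return a minimizer $\hat g$ of $\hat R$ over $\mathcal G$.

The procedure uses neither the separation nor the target accuracy.

### C. Estimation Error Bounds

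**Theorem 1 (Unknown prior).** *There is a constant $C$ with the following property. Let $\varepsilon,\rho\in(0,1]$ and $\operatorname{sep}\ge\rho$. Suppose that*
$$(N+n\rho^2)\min\{\varepsilon,\rho\}^2\ge CD,\tag{U1}$$
$$\min\{n\rho^2,\ N+\mathbf 1_{M\ge4}\,n\rho^4\}\,\rho^2\varepsilon^2\ge CL,\tag{U2}$$
*and, if $M\ge5$ is odd, that*
$$N\rho^2+n\rho^8(\rho^2+\varepsilon^2)\ge CL.\tag{U3}$$
*Then, with probability at least $1-\delta$, we have $|\hat\pi-\pi|\le\varepsilon$ and*
$$\sup_{g\in\mathcal G}|\hat R(g)-R(g)|\le\varepsilon/2,\qquad R(\hat g)-R(g^*)\le\varepsilon.\tag{7}$$

In particular, for $M\ge4$ and $n_U=0$ it is enough to have
$$n\ge C\left[\frac{d}{\rho^2\min\{\varepsilon,\rho\}^2}+\frac{L}{\rho^6\varepsilon^2}+\mathbf 1_{M\text{ odd}}\frac{L}{\rho^8(\rho^2+\varepsilon^2)}\right].\tag{8}$$
For fixed $\rho$ this is the supervised rate $\sqrt{D/n}$. As $\rho\to0$ with the other parameters fixed, (8) grows as $\rho^{-6}$ for even $M$ and as $\rho^{-8}$ for odd $M$.

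When the prior is known, no separation needs to be assumed.

**Theorem 2 (Known prior).** *There is a constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $\operatorname{sep}\ge\rho\ge0$ and $r=\max\{\rho,\varepsilon\}$. If*
$$(N+nr^2)\varepsilon^2\ge CD,\tag{K1}$$
$$Nr^2+n\big(\kappa_3^2r^6+\mathbf 1_{M\ge5}\,r^{10}\big)\ge CL,\tag{K2}$$
*then (7) holds with probability at least $1-\delta$.*

The case $\rho=0$ is the setting of [4]. With the convention $1/0=\infty$, it gives
$$\begin{aligned}R(\hat g)-R(g^*)\le C\Bigg[&\sqrt{\frac Dn}+\min\Big\{\sqrt{\frac D{n_U}},\Big(\frac Dn\Big)^{1/4}\Big\}\\&+\min\Big\{\sqrt{\frac L{n_U}},\Big(\frac L{\kappa_3^2n}\Big)^{1/6},\Big(\frac L{\mathbf 1_{M\ge5}\,n}\Big)^{1/10}\Big\}\Bigg].\end{aligned}\tag{9}$$
This is never of larger order than (2). For $M\ge3$ it tends to zero even if $n_U=0$.

### D. Lower Bounds

**Theorem 3.** *There is a constant $c$ with the following property. Let $d\ge20$, $0<\varepsilon\le c$ and $0\le\rho\le c$. Call a learner successful if its output satisfies $R(g)-R(g^*)\le\varepsilon$ with probability at least $1-\delta$ whenever $\operatorname{sep}\ge\rho$. It may be randomized and may return any real-valued function. In each case below there are a Lipschitz loss and a finite class $\mathcal G$, satisfying (1), for which the conclusion holds.*

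1. *For a known prior $\pi\in I$, success requires (K1) and (K2) with $c$ in place of $C$.*
2. *For an unknown prior in an interval $I$ of positive length, success requires (U1) and (U2) with $c$ in place of $C$. If $M\ge5$ is odd and $\pi_M$ is interior to $I$, it also requires (U3) with $c$ in place of $C$.*

Thus Theorems 1 and 2 are minimax optimal over the losses and classes allowed by (1). Condition (U2) also shows that, with an unknown prior, some separation must be assumed, and that for $M\le3$ no number of tuples can replace the unlabeled data.

## IV. Risk Correction Method

The constants above depend on $M$ and $I$, whereas (2) is explicit. With a known prior and $n_U\ge1$, one estimator meets both guarantees. Let $\tilde R(g)$ be the point of
$$[\hat R_{\rm MDPU}(g)-\varepsilon_0,\ \hat R_{\rm MDPU}(g)+\varepsilon_0]$$
nearest to $\hat R(g)$, and let $\tilde g$ minimize $\tilde R$ over $\mathcal G$.

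**Theorem 4.** *Let $C_0$ in (2) be a sufficiently large absolute constant. For all $M$ and $\pi$, we have $R(\tilde g)-R(g^*)\le4\varepsilon_0$ with probability at least $1-\delta$. Under the hypotheses of Theorem 2, we have $R(\tilde g)-R(g^*)\le\min\{4\varepsilon_0,\varepsilon\}$ with probability at least $1-2\delta$.*

The proof of (2) in [4] applies an inequality for independent samples to the $Mn$ pooled instances, which are dependent. Appendix E supplies the missing argument.

## V. Conclusion

Dominant positive tuples of size at least four suffice for learning at the parametric rate without unlabeled data or the class prior. For every fixed tuple size, we have determined the sample sizes required up to constant factors. We have not determined how those factors grow with $M$. The results are statistical and make no claim about running time. They use the full tuple distribution of [4], whereas the unbiasedness of $\hat R_{\rm MDPU}$ uses only its marginals.

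## References

[1] R. Kiryo, G. Niu, M. C. du Plessis and M. Sugiyama, "Positive-unlabeled learning with non-negative risk estimator," NeurIPS, 2017.

[2] N. Lu, G. Niu, A. K. Menon and M. Sugiyama, "On the minimal supervision for training any binary classifier from only unlabeled data," ICLR, 2019.

[3] N. Quadrianto, A. J. Smola, T. S. Caetano and Q. V. Le, "Estimating labels from label proportions," JMLR, vol. 10, 2009.

[4] J. Qin, J. Li, C. Hua and Y. Yang, "Learning from $M$-tuple dominant positive and unlabeled data," arXiv:2506.15686, 2025.

[5] S. Huang, J. Li, C. Hua and Y. Yang, "A unified empirical risk minimization framework for flexible N-tuples weak supervision," arXiv:2507.07771, 2025.

[6] M. Zhang, J. Li, C. Hua and Y. Yang, "Learning from N-tuple data with M positive instances: Unbiased risk estimation and theoretical guarantees," arXiv:2510.18406, 2025.

[7] R. A. Vandermeulen and C. D. Scott, "An operator theoretic approach to nonparametric mixture models," Annals of Statistics, vol. 47, 2019.

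[8] Y. Hirose, A. Narahara and T. Kanamori, "Mixture proportion estimation and weakly-supervised kernel test for conditional independence," arXiv:2604.07191, 2026.

[9] K. Abraham, E. Gassiat and Z. Naulet, "Frontiers to the learning of nonparametric hidden Markov models," arXiv:2306.16293, 2023.

[10] M. Hardt and E. Price, "Tight bounds for learning a mixture of two Gaussians," STOC, 2015.

[11] A. Balanov, T. Bendory and D. Edidin, "Sample complexity of weak-signal latent-variable models," arXiv:2610.24770, 2026.

[12] M. Mohri, A. Rostamizadeh and A. Talwalkar, *Foundations of Machine Learning*, MIT Press, 2018.

[13] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix

We use the following standard facts.

- *Uniform deviations* [12]. For a class of $[0,1]$-valued functions and $m$ i.i.d. points, with probability at least $1-\delta$ every empirical mean is within $2\mathfrak R_m+\sqrt{\log(2/\delta)/(2m)}$ of its expectation.
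- *Contraction and finite classes* [13, Ch. 26]. Composing with $\lambda$-Lipschitz maps, which may depend on the sample point, multiplies $\mathfrak R_m$ by at most $\lambda$. A class of $q$ functions bounded by $1$ has $\mathfrak R_m\le\sqrt{2\log q/m}$.
- *Testing* [14, Ch. 2]. If a test between two distributions has both error probabilities at most $\delta$, their Kullback–Leibler (KL) divergence is at least $\log(1/(4\delta))$. For such a test among $J$ distributions, Fano's inequality shows that some pair has divergence at least $(1-\delta)\log J-\log2$. Also, $\mathrm{KL}\le\chi^2$ and $4\,\mathrm{TV}^2\le\chi^2$.

### A. Proof of Lemma 1

Since $t-M\tau=1-\tau$, we have
$$MA=\mathbb E(K-t)+1-\tau>0.\tag{A.1}$$
Condition on $(Y^2,\dots,Y^M)$. If this vector has at least $t$ ones, then $Y^1$ has mean $\pi$. Otherwise it has exactly $t-1$ ones, and $Y^1=1$. Let $\mathbb E_0$ denote the uniform average over vectors with $t-1$ ones. For every function $\varphi$ of the vector, it follows that
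$$\mathbb E[(Y^1-\pi)\varphi]=\Delta\,\mathbb E_0\varphi,$$
where the factor is positive and is identified by taking $\varphi=1$. Hence
$$m_{k+1}=\Delta\Big(\mathbb E_0\prod_{j=2}^{k+1}(Y^j-a)-m_k\Big).\tag{A.2}$$
For $k=1$ this gives $m_2=-\Delta A$.

Given the labels, the $x^j$ are independent with distributions $\mu+(Y^j-a)(p_+-p_-)$. Also $p_U=\mu-\Delta(p_+-p_-)$. These two facts give (3). Substituting $p_+=\mu+(1-a)(p_+-p_-)$ and $p_-=\mu-a(p_+-p_-)$ in the risk gives (4). ∎

### B. Proof of Lemma 2

For $M=2$ we have $a=1/(2-\pi)$ and $\xi=1-\pi$. Now let $M\ge3$. In this proof only, put
$$T=\tau(1-\tau),\qquad\beta=1-2\tau\ge0,\qquad u=\tau-\pi=\Delta-A,$$
$$B=T/A,\qquad U=B-Mu,\qquad V=B-(M-2)u.$$
For odd $M$ we have $\tau=1/2$ and $\beta=0$.

A dot denotes $\pi(1-\pi)\,d/d\pi$. The labels form an exponential family with statistic $K$, so this operator sends $\mathbb E\varphi$ to $\operatorname{Cov}(K,\varphi)$. In particular $\dot a=a(1-a)-(M-1)\Delta A$. Writing $v=-\dot B$, we obtain
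$$v=B^2+\beta B-(M-1)uB-MT,\qquad \dot u=u^2+\beta u-T=\frac{v-U(B+u+\beta)}M.\tag{B.1}$$
These quantities are rational in $\pi$ and extend to $\pi=0$. There $a=t/M$, $B=M\tau$, $V=2\tau$ and $U=v=0$.

**Part 1.** We first show that $U>0$. This is clear if $u\le0$. If $u>0$, then for $t\le k\le M$,
$$\frac{\Pr(K=k+1)}{\Pr(K=k)}=\frac{(M-k)\pi}{(k+1)(1-\pi)}<q:=\frac{(1-\tau)\pi}{\tau(1-\pi)}<1.$$
Thus $\mathbb E(K-t)<q\,(\mathbb E(K-t)+1)$, that is, $\mathbb E(K-t)<(1-\tau)\pi/u$. By (A.1), $MA<T/u$, which says $U>0$. Consequently $V=(2B+(M-2)U)/M>0$.

Now $T\xi^2=T+uB$, and (B.1) gives
$$B\dot u-uv=-(T+uB)U.\tag{B.2}$$
Therefore $2\dot\xi/\xi=-U<0$.

**Part 2.** Under $\mathbb E_0$, distinct coordinates have covariance $-T/(M-2)$. So (A.2) gives
$$m_3=\Delta\Big(A^2+\Delta A-\frac T{M-2}\Big),\qquad \kappa_3=\frac1\xi\Big(2-\frac{BV}{(M-2)T}\Big).\tag{B.3}$$
Differentiating and using (B.2),
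$$2(M-2)T\xi\,\dot\kappa_3=BP,\qquad P:=4v-U\big(B+(M-2)u\big).$$
In expanded form, $P=3B^2-((4M-6)u-4\beta)B+M(M-2)u^2-4MT$. Hence
$$\dot P=\big(6B-(4M-6)u+4\beta\big)\dot B+\big(2M(M-2)u-(4M-6)B\big)\dot u.$$
By (B.1) and the definition of $P$,
$$4\dot B=-P-U\big(B+(M-2)u\big),\qquad 4M\dot u=P-U\big(3B-(M-6)u+4\beta\big).$$
Substituting these and collecting terms gives
$$\dot P=-QP+\frac{3U^2}{2M}\big((M-3)V+2(M-2)\beta\big),\tag{B.4}$$
where
$$Q=\frac{2(M+1)B+(3M-5)U}{2M}+\beta>0.$$
Also $P(0)=0$.

For $M=3$ the last term of (B.4) vanishes. Then $P^2$ is nonincreasing, so $P\equiv0$ and $\kappa_3$ is constant.

For $M\ge4$, (B.4) gives $\dot P>0$ wherever $P\le0$. If $P(\pi_1)\le0$ for some $\pi_1>0$, then $P$ attains a nonpositive minimum over $[0,\pi_1]$ at a point of $(0,\pi_1]$. There $\dot P\le0$, a contradiction. Hence $P>0$ and $\kappa_3'>0$.

At $\pi=0$, (B.3) gives $\kappa_3=0$ for even $M$, and $\kappa_3=-4/((M-2)\sqrt{M+1})$ for odd $M$. This proves Part 2.

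**Part 3.** Let $M\ge5$ be odd. We have $\kappa_3(0)<0$, while $m_3/\Delta\to\frac14-\frac1{4(M-2)}>0$ as $\pi\to1$. So $\kappa_3$ has a unique zero. For $M=5$ and $\pi=2/3$ one finds $A=1/4$ and $\Delta=1/12$, so $m_3=0$.

By symmetry, a product of three distinct factors $Y^j-\frac12$ has mean zero under $\mathbb E_0$. Thus (A.2) gives $m_4=\Delta\big(3AT/(M-2)-A^3-m_3\big)$. Combining this with (B.3),
$$\Lambda=1+\frac{B^3V}{(M-2)^2T^2\xi^2},\qquad \frac{\dot\Lambda}{\Lambda-1}=-\frac{3v}B+\frac{\dot V}V+U.\tag{B.5}$$
Put
$$W=3MV+2(M-1)B,\qquad \phi=3(M-2)V/W,\qquad \psi=P/U^2.$$
By (B.1), $M\dot V=U((M-1)B-V)-2(M-1)v$. Using also $4v=P+U(2B-V)$, we get
$$MBV\frac{\dot\Lambda}{\Lambda-1}=(M-1)UB(B+V)-vW=\frac{U^2W}4(\phi-\psi).\tag{B.6}$$
We must show that $\psi<\phi$.

As $\pi\to0$, the ratio $\dot P/P$ tends to the order $k\ge1$ of the zero of $P$. Also $Q\to(M+1)/2$ and $V\to1$. Dividing (B.4) by $P$ gives
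$$\psi(0+)=\frac{3(M-3)}{M(M+1+2k)}<\frac{3(M-2)}{M(M+2)}=\phi(0).$$
Suppose there is a first point at which $\psi=\phi$. We have $2\dot U/U=B-(M-4)u-U\psi$ everywhere. So at that point (B.4) yields
$$\frac{\dot\psi}\psi=\frac{(M-3)W}{2M(M-2)}-Q-B+(M-4)u+U\phi=-V-\frac{2B}{M-2}+U\phi.$$
This is negative, because $U\phi=3V(MV-2B)/W<V$. At the same point $\dot\Lambda=0$, so (B.5) and (B.6) give
$$\frac{\dot V}V-\frac{\dot B}B=\frac{4v}B-U=\frac{U\big(2(M-1)B+(M-4)V\big)}W>0.$$
Since $\phi$ increases with $V/B$, we get $\dot\phi>0>\dot\psi$. This is impossible at a first zero of $\phi-\psi$. Hence $\Lambda'>0$.

Finally, differentiate $m_k$ using $(Y^j-a)^2=(1-2a)(Y^j-a)+a(1-a)$. This gives
$$\dot m_k=(M-k)m_{k+1}+k(1-2a)m_k-k(M-1)m_2m_{k-1}.$$
Where $m_3=0$, the cases $k=2,4$ give $\dot\Lambda=(M-4)m_5/m_2^2$. Therefore $\kappa_5(\pi_M)>0$. ∎

### C. Proof of Theorems 1 and 2

The left sides of all conditions increase with $\rho$, so we may take $\rho=\operatorname{sep}$. Making $n$ and $N$ even changes them by a bounded amount.

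Assume the conditions hold with the constant $\eta^{-2}$, where $\eta$ is small in terms of $M$ and $I$. The constants below do not depend on $\eta$. It suffices to prove the conclusions with $C\varepsilon$ in place of $\varepsilon$, because dividing $\varepsilon$ by a constant changes each condition by at most a constant factor.

On $I$, the functions $a,\sigma,\xi,\kappa_k$ are bounded and Lipschitz, and $\sigma,\xi\ge c$. The strict derivative inequalities of Lemma 2 hold uniformly on $I$. Moreover,
$$|\kappa_3|+|\kappa_5|\ge c\qquad(M\ge5).\tag{C.1}$$

**Concentration.** Write $z=s(f_0)$. We claim that the following holds with probability at least $1-\delta$. On both halves and for all $f\in\mathcal F$,
$$\sqrt n|\hat\mu f-\mu f|+\sqrt N|\hat S_1(f)-\xi s(f)|+\sqrt n|\hat S_2(f)+s(f)^2|\le C\sqrt D.\tag{C.2}$$
On the second half,
$$\sup_{f\in\mathcal F}\sqrt n\,|\hat\Gamma(f,f_0)-z\,s(f)|\le C\sqrt D,\tag{C.3}$$
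and the criterion (5) is at most $C\sqrt L$ at $(\pi,z)$.

Indeed, each statistic is a fixed polynomial in averages of $[0,1]$-valued functions over i.i.d. tuples or i.i.d. unlabeled points. By (3), its target is the same polynomial in the expectations. For the second half, condition on $f_0$.

The function classes needed for (C.2) and (C.3) consist of $f(x^j)$, $f(x^1)f(x^2)$ and $f(x^1)f_0(x^2)$, with $f\in\mathcal F_\pm$. Each has complexity at most $C\sqrt{d/m}$, by (1), contraction and the identity $2bb'=(b+b')^2-b^2-b'^2$. Criterion (5) involves only a bounded number of fixed functions. The uniform deviation bound, a union bound and $N\le n$ prove the claim.

We work on this event. By the minimality in Step 2,
$$\sqrt N|\xi(\hat\pi)\hat z-\xi(\pi)z|+\sqrt n\sum_{k=2}^{\min\{M,5\}}|\kappa_k(\hat\pi)\hat z^k-\kappa_k(\pi)z^k|\le C\sqrt L.\tag{C.4}$$

**The function $f_0$.** Suppose $(N+n\rho^2)\rho^2\ge\eta^{-2}D$. This holds under (U1), and under (K1) if $\rho\ge\varepsilon$. Let $\Phi(y)=\sqrt N\xi y+\sqrt ny^2$. The criterion of Step 1 is within $C\sqrt D$ of $\Phi(|s(f)|)$, whose supremum is $\Phi(\sigma\rho)\ge c\sqrt D/\eta$. Hence $\Phi(|z|)\ge\Phi(\sigma\rho)/2\ge\Phi(\sigma\rho/2)$, and
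$$\sigma\rho/2\le|z|\le\sigma\rho.\tag{C.5}$$

**The fitted parameters.** We next prove that
$$|\hat\pi-\pi|\le C\varepsilon,\qquad\text{and}\qquad|\hat z-z|\le C\eta\varepsilon\ \text{ if }\rho\ge\varepsilon.\tag{C.6}$$

*Known prior.* Only the case $\rho\ge\varepsilon$ needs an argument. If $\hat zz\le0$, then (C.5) and the terms of odd degree in (C.4) give
$$N\rho^2+n(\kappa_3^2\rho^6+\kappa_5^2\rho^{10})\le CL.$$
This contradicts (K2), using (C.1) when $M\ge5$. So $\hat z$ and $z$ have the same sign. The terms of degree one and two then give $|\hat z-z|\le C\sqrt{L/(N+n\rho^2)}$, which is at most $C\eta\varepsilon$ by (K1).

*Unknown prior.* Put $\zeta=\sqrt{L/n}$. By (U2), $\zeta\le\eta\rho^2\varepsilon$. Since $\kappa_2\equiv-1$, the term $k=2$ of (C.4) gives
$$\big||\hat z/z|-1\big|\le C\zeta/\rho^2\le C\eta\varepsilon.\tag{C.7}$$
Let $\omega$ be the sign of $\hat z/z$. Dividing the other terms of (C.4) by powers of $|z|$ gives
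$$|\omega\xi(\hat\pi)-\xi(\pi)|\le C\sqrt{L/(N\rho^2)}+C\eta\varepsilon,\tag{C.8}$$
$$|\omega^k\kappa_k(\hat\pi)-\kappa_k(\pi)|\le C\zeta/\rho^k\qquad(3\le k\le5).\tag{C.9}$$
By (U2), at least one of the following holds:

- (a) $N\rho^2\varepsilon^2\ge L/(2\eta^2)$;
- (b) $M\ge4$ and $\zeta\le2\eta\rho^3\varepsilon$.

Suppose $\omega=1$. Then (C.7) gives the bound on $|\hat z-z|$. The bound on $|\hat\pi-\pi|$ follows in case (a) from (C.8) and $\xi'\le-c$. In case (b) it follows from (C.9) and $\kappa_3'\ge c$.

Suppose $\omega=-1$. Since $\xi\ge c$, (C.8) forces $N\rho^2<L/(2\eta^2)$, so (b) holds. Then $|\kappa_3(\hat\pi)+\kappa_3(\pi)|\le C\eta$. For even $M$ this contradicts $\kappa_3\ge c$. So $M\ge5$ is odd, and (U3) gives
$$\zeta\le2\eta\rho^4\max\{\rho,\varepsilon\}.$$
By (C.9) with $k=3,4$, we have $|\Lambda(\hat\pi)-\Lambda(\pi)|\le C\zeta/\rho^4$. Since $\Lambda'\ge c$,
$$|\hat\pi-\pi|\le C\eta\max\{\rho,\varepsilon\}.$$
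If $\rho<\varepsilon$, this proves (C.6). If $\rho\ge\varepsilon$, then $\zeta\le2\eta\rho^5$ and $|\hat\pi-\pi|\le C\eta$. Now (C.9) with $k=3,5$ gives $|\kappa_3(\pi)|+|\kappa_5(\pi)|\le C\eta$, contradicting (C.1). So (C.6) holds in all cases.

**The risk.** Let $H$ be the denominator in (6). By (C.2) and (C.3), for all $f\in\mathcal F$,
$$|\hat s(f)-\lambda s(f)|\le C\sqrt{D/H},\qquad \lambda=\frac{N\xi(\pi)/\xi(\hat\pi)+n\hat zz}H.$$
Since $|s(f)|\le\rho$, it follows that
$$|\hat s(f)-s(f)|\le C\sqrt{D/H}+\rho|\lambda-1|.\tag{C.10}$$

If $\rho\ge\varepsilon$, then $|\hat z|\ge c\rho$ by (C.5) and (C.6). So $H\ge c(N+n\rho^2)\ge cD/\varepsilon^2$, and
$$|\lambda-1|\le C\varepsilon+\frac{|\hat z-z|}{|\hat z|}+\sqrt{\frac nH}\sqrt{\frac DH}\le\frac{C\varepsilon}\rho.$$

If $\rho<\varepsilon$, then (U1) or (K1) gives $(N+n\varepsilon^2)\varepsilon^2\ge2D$. So $H\ge\max\{N,\sqrt{nD}\}\ge D/\varepsilon^2$. By (C.4), $nz^2\le n\hat z^2+C\sqrt{nL}\le CH$, and hence $|\lambda|\le C$.

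In both cases (C.10) is at most $C\varepsilon$. Also $|\hat\mu f-\mu f|\le C\sqrt{D/n}\le C\varepsilon$, and the coefficients of (4) are Lipschitz on $I$. Therefore $\sup_g|\hat R(g)-R(g)|\le C\varepsilon$. The estimation error of $\hat g$ is at most twice this supremum. ∎

### D. Proof of Theorem 3

**The class and the loss.** Let $J=\lceil e^{d/4}\rceil$ and $\mathcal X=\{-1,0,1\}\times\{-1,1\}^J$, with coordinates $x_0,\dots,x_J$. Densities and integrals refer to the uniform distribution on $\mathcal X$. Let $\mathcal G$ consist of all $\pm1$-valued functions of $x_0$ and one other coordinate. Then $|\mathcal G|\le64J$ and $2\log(64J)\le d$, so (1) holds.

Write $[z]$ for $z$ clipped to $[-1,1]$, and take the weighted ramp loss
$$\ell(z,+1)=(1-\gamma)\frac{1-[z]}2,\qquad \ell(z,-1)=\gamma\frac{1+[z]}2.$$
In Part 1 let $\gamma=\pi$. In Part 2 let $\gamma=\pi_M$ when (U3) is claimed, and let $\gamma$ be the midpoint of $I$ otherwise.

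**The distributions.** For a prior $\pi$ and small mean-zero functions $h,b$, set
$$p_+=1+b+(1-a)h/\sigma,\qquad p_-=1+b-ah/\sigma.$$
Then $p_U=1+b-\xi h$. We use two choices of $b$. With $b=\xi h$, the unlabeled data are uniform. With $b=0$, which is the default, expanding the product over a tuple gives the tuple density
$$1+\sum_{k=2}^M\kappa_k(\pi)\sum_{|S|=k}\ \prod_{i\in S}h(x^i).\tag{D.1}$$

For any real-valued $g$ we have $R(g)=\text{const}-\frac12\int[g]w$, where
$$w=(1-\gamma)\pi p_+-\gamma(1-\pi)p_-=(\pi-\gamma)(1+b)+\alpha h$$
and $\alpha$ is a number in $[c,C]$. Each $h$ below depends on $x_0$ and at most one other coordinate. So $\mathcal G$ contains a sign of $w$, and
$$R(g)-R(g^*)=\tfrac12\int\big(|w|-[g]w\big).$$
The excess risks of one function under two distributions therefore sum to at least
$$\int_{ww'<0}\min\{|w|,|w'|\}.\tag{D.2}$$
If (D.2) exceeds $2\varepsilon$, a successful learner distinguishes the two distributions. Taking $g$ to be a sign of $h$ shows that $\operatorname{sep}\ge c\int|h|$.

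Choose a large constant $C_1$, and then take the upper bound on $\varepsilon$ and $\rho$ small. In each construction below, this ensures that $\operatorname{sep}\ge\rho$ and that (D.2) exceeds $2\varepsilon$ for the pairs compared. It also ensures that all priors lie in $I$ and that all instance and tuple densities lie in $[1/2,2]$.

If two tuple densities differ pointwise by at most $\theta$, and the unlabeled densities by at most $\theta_U$, then the divergence of the full data is at most $2n\theta^2+2n_U\theta_U^2$. Success requires this to be at least $cL$ for two distributions, and at least $cD$ for $J$ distributions.

**Condition (K1).** Take $\pi=\gamma$ and
$$h_j=C_1\big(rx_0+\varepsilon x_j\mathbf 1_{x_0=0}\big),\qquad 1\le j\le J.$$
For distinct indices, (D.2) equals $\alpha C_1\varepsilon/6$. Since (D.1) has no linear term, $\theta=O(r\varepsilon)$, while $\theta_U=O(\varepsilon)$. Hence $(n_U+nr^2)\varepsilon^2\ge cD$.

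With $b=\xi h_j$ instead, $\theta=O(\varepsilon)$ and $\theta_U=0$, so $n\varepsilon^2\ge cD$. Together these give (K1). The same construction gives (U1) when $\varepsilon\le\rho$.

**Condition (K2).** Take $\pi=\gamma$ and $h=\pm C_1rx_0$, so that (D.2) equals $2\alpha C_1r/3$. The terms of even degree in (D.1) agree. Thus
$$\theta=O\big(|\kappa_3|r^3+\mathbf 1_{M\ge5}\,r^5\big),\qquad\theta_U=O(r).$$
This gives (K2) if $N=n_U$. If $N=n$, it follows from $n\varepsilon^2\ge cD$.

**Condition (U2).** Take the priors $\pi_{1,2}=\gamma\pm C_1\varepsilon$. If both functions $h$ vanish on $\{x_0=0\}$, then (D.2) is at least $C_1\varepsilon/3$.

First let $h_i=C_1\rho x_0/\xi(\pi_i)$. Then $\theta_U=0$ and $\theta=O(\rho^2\varepsilon)$, so
$$n\rho^4\varepsilon^2\ge cL.\tag{D.3}$$
Next let $h_1=h_2=C_1\rho x_0$. Then $\theta_U=O(\rho\varepsilon)$, and $\theta=O(\rho^3\varepsilon)$ because $\kappa_2$ is constant. For $M\le3$ we have $\theta=0$, because $\kappa_3$ is constant too. Hence
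$$(n_U+\mathbf 1_{M\ge4}\,n\rho^4)\rho^2\varepsilon^2\ge cL.$$
Together with (D.3), this gives (U2).

**Condition (U3).** Here $\gamma=\pi_M$. Let $\pi_1=\gamma+C_1\varepsilon$. Since $\kappa_3(\gamma)=0$ and $\kappa_3'(\gamma)>0$, there is a $\pi_2$ with
$$\kappa_3(\pi_2)=-\kappa_3(\pi_1),\qquad C_1\varepsilon/2\le\gamma-\pi_2\le2C_1\varepsilon.$$
Take $h_1=-h_2=C_1\rho x_0$, so that (D.2) is at least $C_1\varepsilon/6$. The terms $k=2,3$ of (D.1) agree exactly, and the terms $k=4$ differ by $O(\rho^4\varepsilon)$. So $\theta=O(\rho^4\varepsilon+\rho^5)$ and $\theta_U=O(\rho)$. This gives (U3) if $N=n_U$. If $N=n$, it follows from (D.3).

**Condition (U1) for $\varepsilon>\rho$.** By (D.3), it remains to show that $(N+n\rho^2)\rho^2\ge cd$. Take the priors $\gamma\pm C_1\varepsilon$ and the functions $h_j=C_1\rho x_0x_j$. For any two of these distributions with different priors, (D.2) is at least $C_1\varepsilon/3$.

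For each prior, average the distribution of the data over $j$. A successful learner distinguishes the two averages, so their total variation distance is at least $0.8$. One of them therefore has $\chi^2$-divergence at least $1/2$ from the distribution under which all instances are independent and uniform.

Let $Z_1,\dots,Z_J$ be the likelihood ratios of its components. Under the uniform distribution, and given all the $x_0$-coordinates, they are independent with mean one. The $\chi^2$-divergence is thus $(\mathbb EZ_1^2-1)/J$, and so $\log\mathbb EZ_1^2\ge\log(J/2)\ge cd$.

For $b=0$, (D.1) gives $\log\mathbb EZ_1^2\le C(n_U\rho^2+n\rho^4)$. For $b=\xi h_j$, we have $\log\mathbb EZ_1^2\le Cn\rho^2$. Both bounds must be at least $cd$, which completes the proof. ∎

### E. Proof of Theorem 4

Constants in this proof are absolute. Let $y_i^j\in\{+,-\}$ be the hidden label of $x_i^j$, and let $K_i$ be the number of positives in tuple $i$. Then
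$$Mn(\bar\mu-\mu)f=\sum_{i,j}\big(f(x_i^j)-p_{y_i^j}f\big)+(p_+f-p_-f)\sum_i(K_i-Ma).$$
Given the labels, the first sum splits over two i.i.d. samples, each of size at most $Mn$. By (1) it is $O(\sqrt{MnD})$ uniformly over $\mathcal F$, with probability at least $1-\delta/3$.

An exponential tilt of $K$ is the same count under a different prior. By Lemma 1, its variance is $Ma(1-a)+M(M-1)m_2\le M/4$, whatever that prior is. The logarithmic moment generating function of $K$ therefore has second derivative at most $M/4$. Chernoff's bound gives $|\sum_i(K_i-Ma)|=O(\sqrt{MnL})$ with probability at least $1-\delta/3$.

With probability at least $1-\delta/3$, we also have $\sup_f|\bar p_Uf-p_Uf|=O(\sqrt{D/n_U})$. By (3) and (4), replacing $\bar\mu,\bar p_U$ by $\mu,p_U$ turns $\hat R_{\rm MDPU}$ into $R$. Hence $\sup_g|\hat R_{\rm MDPU}(g)-R(g)|\le\varepsilon_0$ with probability at least $1-\delta$.

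On this event, the interval defining $\tilde R(g)$ contains $R(g)$ for every $g$. Therefore
$$|\tilde R(g)-R(g)|\le\min\{2\varepsilon_0,\ |\hat R(g)-R(g)|\}.$$
The estimation error of $\tilde g$ is at most twice the supremum of the left side. This proves the first claim, and a union bound with Theorem 2 proves the second. ∎
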